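\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{An elementary proof of the local boundary feedback stabilization of Fisher's equation on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
We give a short, self-contained proof of the theorem of Liu, Hu and Munteanu that an explicit finite dimensional boundary feedback exponentially stabilizes the zero solution of Fisher's equation on $(0,1)$, at any level of instability. As in their work, the initial datum is small in $L^2(0,1)$, and the decay holds in $L^2(0,1)$ and, for compatible $H^1$ data, in $H^1(0,1)$. Each summand of the feedback is shown to obey a stable scalar differential equation. Existence, uniqueness and both decay estimates then follow from one scalar inequality, Parseval's identity and the contraction principle.
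\end{abstract}

\noindent{\bf Keywords:} Fisher's equation; boundary feedback; local stabilization; sine series
\medskip
\hrule

\section{Introduction}

This note concerns Fisher's equation on the unit interval, controlled through the right end point:
\begin{equation}\label{fisher}
\left\{\begin{array}{ll}
u_t-u_{xx}-\alpha u+\beta u^2=0, & (x,t)\in(0,1)\times(0,\infty),\\
u(0,t)=0,\quad u(1,t)=U(t), & t>0,\\
u(x,0)=u_0(x), & x\in(0,1).
\end{array}\right.
\end{equation}
The constants $\alpha,\beta>0$ are arbitrary. Without control, the zero solution is unstable when $\alpha>\pi^2$. The problem is to stabilize it by a law $U=F(u)$ that reads finitely many Fourier coefficients of the state.

The splitting of a boundary controlled parabolic equation into finitely many unstable modes and a stable remainder goes back to R. Triggiani \cite{T}. V. Barbu \cite{B} found an explicit feedback under an independence assumption on the normal derivatives of the eigenfunctions, and I. Munteanu \cite{M15} removed that assumption; see also \cite{M19,M21} for later developments. For \eqref{fisher}, a backstepping controller was given by X. Yu, C. Xu and J. Chu \cite{YXC}. Another approach, due to J.-M. Coron and E. Tr\'elat \cite{CT}, combines pole shifting with a Lyapunov functional. Y. Xiao and C. Zhang \cite{XZ} recently applied it to a wide class of nonlinearities, with a dynamic feedback and data small in $H^1_0(0,1)$. Their proof uses analytic semigroups for well-posedness and matrix inequalities for decay.

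H. Liu, P. Hu and I. Munteanu \cite{LHM} proved that the feedback of \cite{M15} locally stabilizes \eqref{fisher} in $L^2(0,1)$ and in $H^1(0,1)$. They lift the boundary condition by $N$ nonlocal elliptic problems, where $N$ is the number of modes read by the feedback. They then rewrite the feedback in the lifted variable, control the low modes by a Lyapunov function, and form a closed-loop semigroup with an integrated $H^1$ bound. The nonlinear term is handled by a fixed point method taken from \cite{B}, and two energy estimates give the decay in $H^1(0,1)$.

Here we prove their Theorems 2.1, 3.1 and 3.2, for the same feedback and with the same numbering, without these constructions. In Section 2 we study the linear closed-loop system with a source,
\begin{equation}\label{linear}
\left\{\begin{array}{l}
u_t-u_{xx}-\alpha u=f,\\
u(0,t)=0,\quad u(1,t)=F(u(t)),\quad u(x,0)=u_0(x).
\end{array}\right.
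\end{equation}
It reduces to a cascade of scalar equations. The boundary value and a source in $L^1(0,1)$ together contribute $O(1/j)$ to the $j$-th sine coefficient of $u$, which is square summable. Since $u^2\in L^1(0,1)$ whenever $u\in L^2(0,1)$, a single contraction in Section 3 gives existence and decay at once, with no estimate on $u_x$. The $H^1$ bound follows from the same scalar inequality, applied to $u-xU$. Section 4 works out the example of \cite{LHM}, and the Appendix contains the one algebraic fact that we need. Like the theorems of \cite{LHM}, our argument is one dimensional.

The ingredients have precedents. Estimating each coefficient separately in the presence of a boundary input, and summing by Parseval's identity, is the method of I. Karafyllis and M. Krstic \cite{KK15}. The closest work is their paper \cite{KK18}, which applies it to a one-mode feedback and uses exponentially weighted suprema for nonlinearities of linear growth in $L^2$, leaving existence aside. The low-mode closed-loop matrix was computed without lifting, in a finite dimensional setting, by Munteanu \cite{M24}, who then used a Lyapunov function. Our diagonalization of it is an instance of classical eigenvector assignment \cite{Mo}. Regarding a power nonlinearity as a map into a larger Lebesgue space is a standard device; see F. B. Weissler \cite{W}. Our contribution is the combination of these ideas into a complete proof. No result of the cited papers is used below.

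\section{Stabilization of the linear equation}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{L^1}$ for the norms of $L^2=L^2(0,1)$, $H^1=H^1(0,1)$ and $L^1=L^1(0,1)$, and $\langle\cdot,\cdot\rangle_N$ for the scalar product of $\mathbb R^N$. The Dirichlet eigenfunctions of $-\partial_{xx}-\alpha$, their eigenvalues and their slopes at $x=1$ are
\[
\phi_j(x)=\sin(\pi jx),\qquad \lambda_j=(\pi j)^2-\alpha,\qquad b_j=\phi_j'(1)=(-1)^j\pi j,\qquad j\ge1.
\]
For $g\in L^1$ put $\hat g_j=\int_0^1g\phi_j\,dx$, so that $|\hat g_j|\le\|g\|_{L^1}$. Parseval's identity gives
\begin{equation}\label{parseval}
\|g\|^2=2\sum_{j\ge1}\hat g_j^2\quad(g\in L^2),\qquad
\|g_x\|^2=2\sum_{j\ge1}(\pi j\,\hat g_j)^2\quad(g\in H_0^1).
\end{equation}

We first recall the feedback. Fix $\rho>0$, let $N$ be the number of eigenvalues below $\rho$, and choose any numbers $\rho<\gamma_1<\dots<\gamma_N$. Set
\[
\ell_k=\Big(\frac{b_1}{\gamma_k-\lambda_1},\dots,\frac{b_N}{\gamma_k-\lambda_N}\Big)^T,\qquad
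B_k=\ell_k\ell_k^T,\qquad B=(B_1+\dots+B_N)^{-1}.
\]
By Lemma \ref{basis} in the Appendix, $\ell_1,\dots,\ell_N$ is a basis of $\mathbb R^N$ and $B$ exists. With the boldface notation $\mathbf g=(\hat g_1,\dots,\hat g_N)^T$, the feedback of \cite{LHM} is
\begin{equation}\label{feedback}
U=F(u)=\sum_{k=1}^NF_k(u),\qquad F_k(g)=\langle B\mathbf g,\ell_k\rangle_N .
\end{equation}
Each $F_k$ is a bounded linear functional on $L^1$, and hence on $L^2$. With $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $b=(b_1,\dots,b_N)^T$, the definitions give
\begin{equation}\label{algebra}
\sum_{k=1}^NF_k(g)\,\ell_k=\sum_{k=1}^NB_kB\mathbf g=\mathbf g,
\qquad \Lambda\ell_k+b=\gamma_k\ell_k .
\end{equation}
Thus \emph{the numbers $F_k(g)$ are the coordinates of $\mathbf g$ in the basis $(\ell_k)$.}

Solutions are understood in the usual weak sense. Let $0<T\le\infty$ and $f\in C([0,T);L^1)$. A \emph{solution} of \eqref{linear} on $[0,T)$ is a function $u\in C([0,T);L^2)$, equal to $u_0$ at $t=0$, such that
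\begin{equation}\label{modes}
\hat u_j'+\lambda_j\hat u_j+b_jF(u)=\hat f_j,\qquad j\ge1.
\end{equation}
These identities result from multiplying the equation by $\phi_j$ and integrating by parts twice. In time-integrated form they extend by density to all test functions in $H^2\cap H^1_0$. A solution of \eqref{fisher} with the feedback \eqref{feedback} is a solution of \eqref{linear} with $f=-\beta u^2$. Remark \ref{regular} will show that the solutions we construct for \eqref{fisher} take their boundary values in the sense of traces for all $t>0$.

For the rest of the paper, fix any rate $\mu$ with
\begin{equation}\label{rate}
0<\mu<\mu_*:=\min\{\gamma_1,\lambda_{N+1}\}.
\end{equation}
Note that $\mu_*\ge\rho$. (If $N=0$, read $F=0$ and $\mu_*=\lambda_1$.) The letter $C$ denotes constants depending only on $\alpha,\beta,\mu$ and the $\gamma_k$. For a scalar function $y$ on $[0,T)$ let
\[
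[y]=\sup_{0\le t<T}e^{\mu t}|y(t)|,
\]
and define $[u]_{L^2}$ and $[f]_{L^1}$ in the same way, with the indicated norm in place of the absolute value. If $y'+ay=g$ with $g$ continuous and $a>\mu$, then $y(t)=e^{-at}y(0)+\int_0^te^{-a(t-s)}g(s)\,ds$, and therefore
\begin{equation}\label{scalar}
e^{\mu t}|y(t)|\le e^{-(a-\mu)t}|y(0)|+\frac{[g]}{a-\mu}.
\end{equation}

\begin{theorem}\label{thlin}
Let $\mu$ satisfy \eqref{rate}. There is $K>0$, independent of $T$, with the following property. For all $u_0\in L^2$ and $f\in C([0,T);L^1)$ with $[f]_{L^1}<\infty$, problem \eqref{linear} has exactly one solution on $[0,T)$, and
\begin{equation}\label{linest}
[u]_{L^2}\le K\big(\|u_0\|+[f]_{L^1}\big).
\end{equation}
In particular, when $f=0$ we have $\|u(t)\|\le Ke^{-\mu t}\|u_0\|$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Write $\mathbf u=\sum_kU_k\ell_k$, that is, $U_k=F_k(u)$. By \eqref{algebra}, the left sides of the first $N$ equations \eqref{modes} form the vector
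\[
\mathbf u'+\Lambda\mathbf u+b\sum_{k=1}^NU_k=\sum_{k=1}^N(U_k'+\gamma_kU_k)\,\ell_k,
\]
and their right sides form the vector $\sum_kF_k(f)\ell_k$. Hence \eqref{modes} is equivalent to
\begin{align}
U_k'+\gamma_kU_k&=F_k(f), && 1\le k\le N,\label{low}\\
\hat u_j'+\lambda_j\hat u_j&=\hat f_j-b_j(U_1+\dots+U_N), && j>N.\label{high}
\end{align}
Solved in this order, with the initial values given by $u_0$, these scalar equations determine all the $\hat u_j$. This proves uniqueness. For existence it remains to sum the sine series.

Let $M=\|u_0\|+[f]_{L^1}$. By \eqref{scalar} and \eqref{low}, $[U_k]\le CM$. It follows that
\begin{equation}\label{coef}
[\hat u_j]\le|\hat u_j(0)|+\frac{CM}{j},\qquad j\ge1.
\end{equation}
Indeed, for $j\le N$ the function $\hat u_j$ is a fixed linear combination of the $U_k$. For $j>N$ we apply \eqref{scalar} to \eqref{high}, whose right side has weighted norm at most $CMj$, and use $0<(\lambda_j-\mu)^{-1}\le Cj^{-2}$.

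The right side of \eqref{coef} has $\ell^2$ norm at most $CM$. By \eqref{parseval}, the series $u(t)=2\sum_j\hat u_j(t)\phi_j$ converges in $L^2$, uniformly in $t$. Its sum is therefore continuous, solves \eqref{linear} and satisfies \eqref{linest}.
\end{proof}

\begin{remark}
For $f=0$, no rate above $\mu_*$ can hold for all data. Indeed, $e^{-\lambda_{N+1}t}\phi_{N+1}$ is a solution, and $F_1(u(t))=e^{-\gamma_1t}F_1(u_0)$ by \eqref{low}.
\end{remark}

\section{Stabilization of the nonlinear equation}

Let $K$ be the constant of Theorem \ref{thlin}, and put $\delta=1/(8\beta K^2)$.

\begin{theorem}\label{thL2}
Let $\mu$ satisfy \eqref{rate}, and let $u_0\in L^2$ with $\|u_0\|\le\delta$. Then \eqref{fisher} with the feedback \eqref{feedback} has a solution $u$ on $[0,\infty)$, and
\[
\|u(t)\|\le2Ke^{-\mu t}\|u_0\|,\qquad t\ge0.
\]
Every solution on an interval $[0,T)$ with the same initial datum coincides there with $u$.
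\end{theorem}

For an $H^1$ estimate up to $t=0$, the datum is taken in the space of functions that satisfy the closed-loop boundary conditions,
\[
I_C=\{g\in H^1:\ g(0)=0,\ g(1)=F(g)\}.
\]

\begin{theorem}\label{thH1}
Let $\mu$ satisfy \eqref{rate}, and let $u_0\in I_C$ with $\|u_0\|\le\delta$. Then the solution of Theorem \ref{thL2} belongs to $C([0,\infty);H^1)$, takes its values in $I_C$, and satisfies
\[
\|u(t)\|_1\le Ce^{-\mu t}\|u_0\|_1,\qquad t\ge0.
\]
\end{theorem}

The two theorems have the same $\mu$ and $\delta$, and neither requires $\|u_0\|_1$ to be small.

\begin{proof}[Proof of Theorem \ref{thL2}]
By the Cauchy--Schwarz inequality, squaring is continuous from $L^2$ to $L^1$ and, since $\mu>0$,
\begin{equation}\label{square}
[v^2-\tilde v^2]_{L^1}\le[v+\tilde v]_{L^2}\,[v-\tilde v]_{L^2}.
\end{equation}
Take $T=\infty$ and $r=2K\|u_0\|$, so that $K\beta r\le1/4$. The set
\[
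X=\{v\in C([0,\infty);L^2):\ [v]_{L^2}\le r\}
\]
is complete for the distance $[v-\tilde v]_{L^2}$. For $v\in X$, let $Sv$ be the solution of \eqref{linear} with $f=-\beta v^2$. By linearity, \eqref{linest} and \eqref{square},
\[
[Sv]_{L^2}\le\frac r2+K\beta r^2\le r,\qquad
[Sv-S\tilde v]_{L^2}\le2K\beta r\,[v-\tilde v]_{L^2}\le\frac12[v-\tilde v]_{L^2}.
\]
So $S$ has a fixed point $u\in X$. It is a solution, and $[u]_{L^2}\le r$ is the asserted decay.

Let $\tilde u$ be any solution on $[0,T)$ with the same datum, and put
\[
d(\tau)=\max_{0\le t\le\tau}e^{\mu t}\|\tilde u(t)-u(t)\|,\qquad 0\le\tau<T.
\]
Applying \eqref{linest} and \eqref{square} to $\tilde u-u$ on $[0,\tau)$ gives
\[
d\le K\beta(2r+d)d\le\tfrac12d+K\beta d^2 .
\]
So for each $\tau$, either $d(\tau)=0$ or $d(\tau)\ge1/(2K\beta)$. As $d$ is continuous and $d(0)=0$, it vanishes identically.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thH1}]
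Take $T=\infty$, $f=-\beta u^2$ and $U=F(u)$. Summing \eqref{low} over $k$ shows that $U$ is of class $C^1$, with $U'=F(f)-\sum_k\gamma_kF_k(u)$. Theorem \ref{thL2} and $\|u_0\|\le\delta$ therefore give
\[
[u]_{L^2}+[f]_{L^1}+[U]+[U']\le C\|u_0\|.
\]
Set $w=u-xU$. Since $\int_0^1x\phi_j\,dx=-b_j/(\pi j)^2$, equation \eqref{modes} reads $\hat u_j'+(\pi j)^2\hat w_j=\alpha\hat u_j+\hat f_j$. Equivalently,
\[
\hat w_j'+\big((\pi j)^2+\mu\big)\hat w_j=\hat h_j,\qquad h:=\alpha u+f-xU'+\mu w .
\]
Here $[h]_{L^1}\le C\|u_0\|$, so \eqref{scalar} yields
\begin{equation}\label{wcoef}
e^{\mu t}\,\pi j\,|\hat w_j(t)|\le\pi j\,e^{-(\pi j)^2t}|\hat w_j(0)|+\frac{C\|u_0\|}{j},\qquad j\ge1.
\end{equation}
Because $u_0\in I_C$, the initial value $u_0-xF(u_0)$ of $w$ lies in $H_0^1$, with norm at most $C\|u_0\|_1$. By \eqref{parseval}, the right side of \eqref{wcoef} is thus dominated by a sequence that is independent of $t$ and has $\ell^2$ norm at most $C\|u_0\|_1$. Hence the sine series of $w(t)$ converges in $H_0^1$, uniformly in $t$, and $\|w(t)\|_1\le Ce^{-\mu t}\|u_0\|_1$. All the assertions now follow from $u=w+xU$.
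\end{proof}

\begin{remark}\label{regular}
The derivation of \eqref{wcoef} used only $u_0\in L^2$ and $\|u_0\|\le\delta$. For $t>0$ its right side is square summable, so $w(t)\in H^1_0$ and $u(t)\in I_C$. Since $\int_0^\infty(\pi j)^2e^{-2(\pi j)^2t}dt=1/2$, it also gives
\[
\int_0^\infty\|u(t)\|_1^2\,dt\le C\|u_0\|^2 .
\]
Thus the solution of Theorem \ref{thL2} satisfies both boundary conditions at every positive time, and lies in the space $L^2(0,\infty;H^1)$ in which the solution of \cite{LHM} is constructed.
\end{remark}

\section{A numerical example}

The simulations in \cite{LHM} use $\alpha=30$, $\beta=0.3$, $\gamma_1=15$ and $\gamma_2=20$. Here $\lambda_1\approx-20.13$, $\lambda_2\approx9.48$ and $\lambda_3\approx58.83$, so we may take $\rho=10$ and $N=2$. By \eqref{algebra}, $F(g)=\langle\kappa,\mathbf g\rangle_2$, where $\kappa$ is determined by $\langle\kappa,\ell_1\rangle_2=\langle\kappa,\ell_2\rangle_2=1$. Solving these two equations, we find
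\begin{align*}
F(u)&=-\frac{(45-\pi^2)(50-\pi^2)}{3\pi^3}\,\hat u_1-\frac{(45-4\pi^2)(50-4\pi^2)}{6\pi^3}\,\hat u_2\\
&\approx-15.156\,\hat u_1-0.312\,\hat u_2 .
\end{align*}
In this case $\mu_*=15$. Theorems \ref{thL2} and \ref{thH1} therefore apply with every rate $0<\mu<15$, the radius $\delta$ depending on $\mu$.

\section{Appendix}

The fact used in Section 2 is the classical nonsingularity of Cauchy matrices. We include the standard proof.

\begin{lemma}\label{basis}
The vectors $\ell_1,\dots,\ell_N$ form a basis of $\mathbb R^N$, and $B_1+\dots+B_N$ is invertible.
\end{lemma}

\begin{proof}
Suppose that $\sum_kc_k\ell_k=0$. Since $b_j\ne0$, we have $\sum_kc_k/(\gamma_k-\lambda_j)=0$ for $1\le j\le N$. The polynomial
\[
p(s)=\sum_{k=1}^Nc_k\prod_{m\ne k}(\gamma_m-s)
\]
then has degree less than $N$ and the $N$ distinct roots $\lambda_1,\dots,\lambda_N$, so $p=0$. Evaluating at $s=\gamma_k$ gives $c_k=0$. Hence the matrix $L$ with columns $\ell_k$ is invertible, and so is $B_1+\dots+B_N=LL^T$.
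\end{proof}

\end{document}
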